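\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Totally Balanced Preferences and the Existence of\\ Non-dominated Strategies in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

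\begin{document}
\maketitle

\begin{abstract}
An agent with incomplete preferences may face several incomparable worst cases at once. Kulkarni, Fu, and Topcu proposed comparing strategies in stochastic games through these sets of worst outcomes and choosing a non-dominated one. Their dominance relation can have cycles, so we ask which preferences guarantee that a non-dominated strategy exists. We answer this question for finite concurrent stochastic games in which the agent can force termination with probability one, judging a strategy by all outcomes that it allows against any opponent. A partial order of outcomes guarantees existence if and only if the matrix of the relation ``is not strictly preferred to'' is totally balanced. For such an order on $n$ outcomes, we synthesize a memoryless randomized non-dominated strategy with at most $2n$ almost-sure winning computations. This number is optimal up to a constant factor among deterministic algorithms that access the game only through such computations, and randomization can be necessary even without an opponent. We also show that, on every hereditary class of orders, deciding existence is either polynomial or NP-complete, and we identify the boundary. For a delivery drone that compares sets of delivered packages by inclusion, existence is guaranteed with three packages and fails with four.
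\end{abstract}

\section{Introduction}
\label{sec:introduction}

A designer who gives a preference specification to an autonomous system should know that the specification can be followed. Whatever environment the system meets, it should have a strategy that none of its other strategies improves upon. For a risk-averse system that ranks finitely many outcomes completely, this is automatic. It is no longer automatic when some outcomes are incomparable.

We study this question for the dominance relation of \citet{kft25}, who consider two-player stochastic games with incomplete preferences over temporal goals. They represent a set of possible outcomes by its minimal elements. One set dominates another if some comparison between their minimal elements favors the first and no comparison favors the second. They state that a non-dominated strategy always exists, and they compute one by minimizing a scalar rank. Both assertions fail for some preferences, already in Markov decision processes (Example~\ref{ex:chains} and Proposition~\ref{prop:necessity}). Our goal is to determine exactly which preferences guarantee existence and to solve the synthesis problem for all of them.

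Neighboring models do not meet this difficulty. In deterministic turn-based games with pure strategies, a profile has a single outcome \citep{kft24}. Planning with stochastic orders compares probability distributions by transitive relations \citep{rkf24}. The pessimistic players of \citet{bht25,bht26} consider the worst outcome of positive probability, but their payoffs are real numbers. Qualitative multi-objective games \citep{glm26} ask whether a given combination of almost-sure and positive-probability conditions can be enforced. \citet{sbh11} also represent a collection by its worst elements, and they work with dominance relations that are strict partial orders. We know of no earlier characterization of the preferences for which the relation of \citet{kft25} admits non-dominated strategies.

Two obstacles stand in the way. First, excluding cycles of dominance is too restrictive. Randomizing between two strategies unites their outcome sets. Under a complete order this never helps a pessimist. Under a partial order it can help, because an additional worst outcome may block a comparison that would otherwise be lost. Non-dominated strategies can therefore exist even when every deterministic strategy lies on a cycle.

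Second, choosing what to mix is a hard combinatorial problem. It amounts to finding a non-empty admissible set in an argumentation framework \citep{dung95}, also known as a semikernel of a digraph. Such sets need not exist, and the associated decision problems are NP-complete \citep{chvatal73,dt96}. Many sufficient conditions on the digraph are known; see \citet{lm25}. Here the digraph depends on the game and can be exponentially large, whereas we want a condition on the preferences alone and an efficient algorithm.

\textbf{Contributions.}
Our results concern finite concurrent games in which the agent can force termination with probability one. A strategy is judged by the set of outcomes that it allows against any opponent. Section~\ref{sec:problem} relates this convention to the definition of \citet{kft25}.

\begin{enumerate}
\item \textbf{Characterization.} A partial order guarantees a non-dominated strategy in every game if and only if the matrix of the relation $\not>$ is totally balanced (Theorem~\ref{thm:main}). Equivalently, the order contains no member of an explicit infinite family, the co-crowns. The condition can be tested in polynomial time. It holds for all interval orders, all orders of width two, and some orders of arbitrarily large dimension.

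\item \textbf{Synthesis.} For these orders, we replace the rank by two coordinated enumerations of the $n$ outcomes. A greedy procedure then finds a memoryless non-dominated strategy with at most $2n$ almost-sure winning computations (Theorem~\ref{thm:algorithm}). A deterministic algorithm that accesses the game only through such computations may need $n/2-1$ of them (Proposition~\ref{prop:lower}). In a Markov decision process, one coin toss between two deterministic strategies always suffices, and it cannot always be avoided.

\item \textbf{Complexity dichotomy.} Consider a class of orders closed under taking induced suborders. Deciding existence is polynomial if the class omits some disjoint union of two-element chains, and NP-complete otherwise (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

Section~\ref{sec:illustration} shows that the boundary is crossed by a very simple delivery specification.

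\section{Preliminaries}
\label{sec:preliminaries}

\textbf{Notations.}
Throughout, $P$ is a partially ordered set (poset) of $n\geq 1$ outcomes, and $x>y$ means that $x$ is strictly preferred to $y$. For $X\subseteq P$, we write $\Min(X)$ for the set of minimal elements of $X$, and
\[
D(X)=\{y\in P \mid y<x \text{ for some } x\in X\}.
\]
We abbreviate $D(\{x\})$ to $D(x)$. A poset \emph{contains} another if it has an induced subposet isomorphic to it. The \emph{width} of $P$ is the largest size of an antichain. The distributions on a finite set $V$ form the set $\dist(V)$.

\subsection{Game Model}

\begin{definition}
A \emph{game over $P$} is a tuple $H=\langle V,A,\Delta,v_0,V_T,\lambda\rangle$. Here $V$ is a finite set of states, $A=A_1\times A_2$ is a finite set of joint actions of the players P1 and P2, $\Delta:V\times A\to\dist(V)$ is the transition function, and $v_0$ is the initial state. The states in $V_T\subseteq V$ are absorbing and are called \emph{terminal}. The map $\lambda:V_T\to P$ gives their outcomes.
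\end{definition}

The game is a Markov decision process (MDP) if $|A_2|=1$. A strategy of player $i$ is a map $\pi_i:V^+\to\dist(A_i)$. It is \emph{memoryless} if it depends only on the last state, and \emph{deterministic} if it never randomizes. A P1 strategy is \emph{proper} if it reaches $V_T$ with probability one against every P2 strategy. \emph{We consider only games in which P1 has a proper strategy.}

Preferences over temporal goals lead to this model as follows. They are compiled into a preference automaton, whose states carry a preorder \citep{rkf24}, and the automaton is composed with the arena \citep{kft25}. The poset $P$ consists of the indifference classes of the automaton states. Terminal states arise from a deadline or from an action by which P1 stops the play. \citet{kft25} require termination on every path. This agrees with our requirement in games with a deadline, which include all our counterexamples and hardness constructions.

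\subsection{Almost-sure Winning}

For $Y\subseteq P$, let $W_Y$ be the set of states from which P1 can reach $\lambda^{-1}(Y)$ with probability one against every P2 strategy. An action $a_1$ is \emph{safe} at $v\in W_Y$ if $\Delta(v,(a_1,a_2))$ is supported in $W_Y$ for all $a_2$. Let $\sigma_Y$ be a memoryless strategy that chooses uniformly among the safe actions at each state of $W_Y$.

We use the following result of \citet{dhk07}: the set $W_Y$ is computable in quadratic time, and from every state of $W_Y$, the strategy $\sigma_Y$ reaches $\lambda^{-1}(Y)$ with probability one against every P2 strategy. In an MDP, a deterministic strategy with this property also exists \citep{bk08}.

\subsection{Totally Balanced Matrices}
\label{sec:balanced}

A $0/1$ matrix is \emph{totally balanced} if none of its submatrices is the edge--vertex incidence matrix of a cycle of length at least three. We use the following theorem \citep{af84,hks85,lubiw87}. A matrix is totally balanced if and only if its rows and its columns can be ordered so that
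\[
\Gamma=\begin{pmatrix}1&1\\1&0\end{pmatrix}
\]
does not occur as a submatrix. Such an ordering can be found, or shown not to exist, in polynomial time.

\section{Problem Formulation}
\label{sec:problem}

We first restate the dominance relation of \citet{kft25} for sets of outcomes.

\begin{definition}[Dominance]
\label{def:dominance}
A set $X\subseteq P$ \emph{dominates} a set $X'\subseteq P$ if
\begin{enumerate}
\item there are no $x\in\Min(X)$ and $x'\in\Min(X')$ with $x'>x$, and
\item there are $x\in\Min(X)$ and $x'\in\Min(X')$ with $x>x'$.
\end{enumerate}
\end{definition}

For a proper strategy $\pi_1$, let $\Omega(\pi_1)$ be the set of outcomes that have positive probability under $(\pi_1,\pi_2)$ for some $\pi_2$. Equivalently, these are the outcomes of positive probability when P2 always chooses its action uniformly. The sets $\Omega(\pi_1)$ are called \emph{achievable}. They form a non-empty family $\calF$ of non-empty subsets of $P$.

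\begin{definition}[Non-dominated Strategy]
\label{def:nd}
An achievable set is \emph{non-dominated} if no achievable set dominates it. A proper strategy $\pi_1$ is \emph{non-dominated} if $\Omega(\pi_1)$ is.
\end{definition}

Definition~\ref{def:nd} expresses the best worst-case guarantee that \citet{kft25} describe and that their algorithm aims for. Their formal definition asks for more: a single strategy must be undominated against each P2 strategy separately. The two conditions coincide in MDPs. In games, the stronger condition cannot be guaranteed as soon as $P$ has one pair $x>y$. To see this, play one round of matching pennies, with outcome $x$ for a match and $y$ otherwise. Every P1 strategy risks $y$ against some deterministic P2 strategy, and against that same strategy P1 could have secured $x$. We therefore work with Definition~\ref{def:nd}. It also covers best replies to a fixed finite-memory P2 strategy, since fixing that strategy yields an MDP.

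\begin{problem}
Characterize the posets $P$ such that every game over $P$ has a non-dominated strategy, and synthesize such a strategy. For other posets, decide whether a given game has one.
\end{problem}

\section{Main Results}
\label{sec:results}

\subsection{Achievable Sets and Attacks}

In this subsection, we reduce the problem to one about families of sets. For $Y\subseteq P$, let $\Out(Y)=\Omega(\sigma_Y)$ if $v_0\in W_Y$, and let $\Out(Y)=\emptyset$ otherwise. Evaluating $\Out(Y)$ takes one almost-sure winning computation and one graph search. We refer to one evaluation as a \emph{call}.

\begin{lemma}
\label{lma:out}
The set $\Out(Y)$ is the union of all achievable subsets of $Y$, and it is achievable whenever it is non-empty. In particular, $\Out$ is monotone and $\calF$ is closed under union.
\end{lemma}
\begin{proof}
If $v_0\in W_Y$, then $\sigma_Y$ is proper and $\Omega(\sigma_Y)\subseteq Y$. It remains to show that $\Omega(\pi_1)\subseteq\Out(Y)$ for every proper $\pi_1$ with $\Omega(\pi_1)\subseteq Y$.

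Such a strategy reaches $\lambda^{-1}(Y)$ with probability one against every P2 strategy. Call a finite path from $v_0$ \emph{possible} if it has positive probability under $\pi_1$ and the uniform P2 strategy. Every possible path ends in $W_Y$. Otherwise, P2 could play uniformly until that path has occurred, and then make the continuation of $\pi_1$ miss $\lambda^{-1}(Y)$ with positive probability. It follows that $v_0\in W_Y$ and that $\pi_1$ uses only safe actions after possible paths. Hence every possible path also has positive probability under $\sigma_Y$ and the uniform P2 strategy.
\end{proof}

Every non-empty union-closed family of non-empty sets arises from a game. Given a non-empty family $\calO$ of non-empty subsets of $P$, called \emph{options}, the \emph{one-step MDP} $M(\calO)$ lets P1 choose an option and then draws an outcome uniformly from it. Its achievable sets are the unions of one or more options. One may also allow P1 to stop at $v_0$ with a new outcome below all others. This does not affect our examples, because a set containing that outcome is dominated and dominates nothing.

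\begin{definition}[Attack and Stability]
A set $X$ \emph{attacks} a set $X'$ if $X'\cap D(\Min(X))\neq\emptyset$. A member $X$ of a family of sets is \emph{stable} in that family if, for every member $X'$, either $X$ attacks $X'$ or $\Min(X')\subseteq\Min(X)$.
\end{definition}

The terms follow \citet{dung95}. If $\Omega(\pi_1)$ is stable in $\calF$, then every alternative to $\pi_1$ either risks something strictly below a worst outcome of $\pi_1$, or has only worst outcomes that are also worst outcomes of $\pi_1$.

\begin{lemma}
\label{lma:attack}
A set $X$ dominates $X'$ if and only if $X$ attacks $X'$ and $X'$ does not attack $X$. No set attacks one of its subsets. Every set that is stable in $\calF$ is non-dominated.
\end{lemma}
\begin{proof}
An outcome is strictly above an element of a set if and only if it is strictly above a minimal element of that set. This gives the first claim. The second holds because $X\cap D(\Min(X))=\emptyset$. For the third, let $X$ be stable and suppose that it does not attack $X'\in\calF$. Then $D(\Min(X'))\subseteq D(\Min(X))$, so $X'$ does not attack $X$ either.
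\end{proof}

\begin{example}
\label{ex:chains}
Let $P$ consist of two mutually incomparable chains $x_1<x_2<x_3$ and $y_1<y_2<y_3$. Consider the options
\[
O_1=\{x_3,y_1\},\qquad O_2=\{x_2\},\qquad O_3=\{x_1,y_3\},\qquad O_4=\{y_2\}.
\]
Each option dominates the next, and $O_4$ dominates $O_1$. Thus every deterministic strategy is dominated. However, $O_2\cup O_4=\{x_2,y_2\}$ attacks every set that includes $O_1$ or $O_3$, and so it is stable.

Now keep only $O_1$ and $O_2$. The rank of \citet{kft25} numbers the layers obtained by repeatedly removing maximal elements, so $x_j$ and $y_j$ have rank $3-j$. The only strategy that minimizes the largest possible rank chooses $O_2$, and it is dominated. Hence Theorems~1 and~2 of that paper do not hold as stated.
\end{example}

\subsection{Co-crowns: The Obstruction to Existence}

Randomization escapes the cycle in Example~\ref{ex:chains}. We now describe cycles that it cannot escape.

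\begin{definition}[Co-crown]
For $m\geq3$, the \emph{co-crown} $C_m$ has upper elements $u_i$ and lower elements $\ell_i$, for $i\in\Z_m$. Its only strict comparisons are
\[
u_i>\ell_j\qquad\text{for } j\notin\{i-1,i\}.
\]
A poset is \emph{co-crown-free} if it contains no $C_m$.
\end{definition}

The poset $C_3$ is the disjoint union of three two-element chains. For $m\geq4$, the co-crowns are among the generalized crowns of \citet{trotter74}.

\begin{proposition}
\label{prop:necessity}
If $P$ contains a co-crown, then some one-step MDP over $P$ has no non-dominated strategy.
\end{proposition}
\begin{proof}
Take the options $O_i=\{u_i,\ell_i\}$ for $i\in\Z_m$. Each is an antichain. Since $m\geq3$, we have $u_{j-1}>\ell_j$, so $O_{j-1}$ attacks every set containing $\ell_j$. Let $X=\bigcup_{j\in J}O_j$ with $J\neq\emptyset$.

If $\Min(X)$ has no upper element, then $X$ attacks no option. Hence $O_{j-1}$ dominates $X$ for any $j\in J$.

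Otherwise, let $u_i\in\Min(X)$. Then $i\in J\subseteq\{i-1,i\}$. Since $u_{i-1}>\ell_i\in X$, the only upper element of $\Min(X)$ is $u_i$. It is above neither element of $O_{i-1}$, so $X$ does not attack $O_{i-1}$. As $\ell_i\in X$, the option $O_{i-1}$ dominates $X$.
\end{proof}

\subsection{Double Rankings}

In this subsection, we show that a poset without co-crowns carries a structure that can take the place of a scalar rank. Let $N_P$ be the $P\times P$ matrix with $N_P(t,b)=1$ if $t\not>b$, and $N_P(t,b)=0$ otherwise.

\begin{definition}[Double Ranking]
A \emph{double ranking} of $P$ is a pair of enumerations $t_1,\ldots,t_n$ and $b_1,\ldots,b_n$ of $P$ with the following property, where $Z_k=\{b_1,\ldots,b_k\}$:
\begin{equation}
\label{eq:ranking}
i\leq j,\quad t_i\not>b_k,\quad t_j\not>b_k\qquad\Longrightarrow\qquad D(t_j)\cap Z_k\subseteq D(t_i).
\end{equation}
\end{definition}

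Thus the outcomes that are not strictly preferred to $b_k$ have nested sets of worse outcomes within $Z_k$, and the first enumeration lists them from the largest such set to the smallest.

\begin{proposition}
\label{prop:balanced}
A poset $P$ is co-crown-free if and only if $N_P$ is totally balanced. In that case, $P$ has a double ranking, which can be computed in polynomial time.
\end{proposition}
\begin{proof}
In a co-crown, the rows $u_i$ and the columns $\ell_j$ form the incidence matrix of a cycle of length $m$.

Conversely, suppose that $N_P$ has such a submatrix, with $m\geq3$. Name its rows $u_i$ and its columns $\ell_j$ so that $u_i>\ell_j$ exactly when $j\notin\{i-1,i\}$. We must show that these $2m$ outcomes are distinct and have no further comparisons. The sets $\{j\mid u_i>\ell_j\}$ are pairwise incomparable under inclusion, so by transitivity the $u_i$ form an antichain. By the same argument, the $\ell_j$ form an antichain. Suppose that $\ell_j\geq u_i$. Since $u_i>\ell_{i+1}$, we get $\ell_j>\ell_{i+1}$, which is impossible. Hence the outcomes induce $C_m$.

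Finally, take a $\Gamma$-free ordering of $N_P$. Name its rows $t_1,\ldots,t_n$ from top to bottom and its columns $b_n,\ldots,b_1$ from left to right. Suppose that \eqref{eq:ranking} fails because $b_h\in D(t_j)\setminus D(t_i)$ for some $h\leq k$. Then $i<j$ and $h<k$, and the rows $t_i,t_j$ with the columns $b_k,b_h$ form $\Gamma$. This is a contradiction.
\end{proof}

Every poset of width at most two is co-crown-free. So is every interval order, that is, every poset without two mutually incomparable two-element chains \citep{fishburn70}, because $u_0>\ell_1$ and $u_1>\ell_{-1}$ are two such chains in $C_m$. Reversing the order transposes $N_P$, so the condition holds for P1 exactly when it holds for an opponent with the opposite preferences.

\subsection{Synthesis of a Non-dominated Strategy}

In this subsection, we prove the converse of Proposition~\ref{prop:necessity} by an algorithm. The idea of running a greedy procedure along a $\Gamma$-free ordering comes from the work of \citet{hks85} on covering problems.

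Algorithm~\ref{alg:synthesis} has two phases. The first finds, for each $k$, a candidate $X_k\subseteq Z_k$. Among the outcomes that are not above $b_k$ and are minimal in some achievable subset of $Z_k$, it selects the earliest $t_i$. It then allows everything in $Z_k$ that is not strictly below $t_i$. The second phase admits the outcomes $b_1,\ldots,b_n$ one at a time. It keeps its current set whenever that set attacks all sets containing the new outcome.

\begin{algorithm}[tb]
\caption{Non-dominated Strategy.}
\label{alg:synthesis}
\textbf{Input}: A game $H$ over $P$ and a double ranking of $P$.\\
\textbf{Output}: A memoryless non-dominated strategy.
\begin{algorithmic}[1]
\STATE $X_1,\ldots,X_n\gets\emptyset$.
\FOR{$i=1,\ldots,n$}
  \FOR{$k=n,\ldots,1$}
    \IF{$t_i\not>b_k$ and $X_k=\emptyset$}
      \STATE $Y\gets\Out(Z_k\setminus D(t_i))$.
      \STATE \textbf{if} $t_i\in Y$ \textbf{then} $X_k\gets Y$ \textbf{else} exit the inner loop.
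    \ENDIF
  \ENDFOR
\ENDFOR
\STATE $X\gets\emptyset$.
\FOR{$k=1,\ldots,n$}
  \IF{$X_k\neq\emptyset$ and $b_k\notin D(\Min(X))$}
    \STATE $X\gets X_k$.
  \ENDIF
\ENDFOR
\RETURN the memoryless strategy from the call that produced $X$.
\end{algorithmic}
\end{algorithm}

Call a pair $(i,k)$ \emph{live} if $t_i\not>b_k$ and $t_i\in\Out(Z_k\setminus D(t_i))$.

\begin{lemma}
\label{lma:phase1}
The first phase makes at most $2n$ calls. At its end, $X_k=\Out(Z_k\setminus D(t_i))$ for the least $i$ such that $(i,k)$ is live, and $X_k=\emptyset$ if there is no such $i$.
\end{lemma}
\begin{proof}
Each call either assigns a non-empty value to some $X_k$ or ends an inner loop. Each of these events happens at most $n$ times.

The set $X_k$ is assigned at most once, and only at a live pair. Let $i$ be least such that $(i,k)$ is live. Then $X_k$ is empty when iteration $i$ begins. By monotonicity, $t_i\in\Out(Z_{k'}\setminus D(t_i))$ for all $k'\geq k$. Hence the inner loop reaches $k$ and assigns $X_k$.
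\end{proof}

The next lemma is the main step. Let $\calF_k$ be the family of achievable subsets of $Z_k$, so that $\calF_0$ is empty and $\calF_n=\calF$.

\begin{lemma}
\label{lma:phase2}
After $k$ iterations of the second phase, $X=\emptyset$ if $\calF_k$ is empty, and $X$ is a stable member of $\calF_k$ otherwise.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ is immediate. Let $k\geq1$, and let $X$ denote the value before iteration $k$.

If $\calF_k$ is empty, then $X=X_k=\emptyset$ and the claim holds. If $b_k\in D(\Min(X))$, then $X$ is non-empty and is kept. It is stable in $\calF_{k-1}$, and it attacks every member of $\calF_k\setminus\calF_{k-1}$, since these contain $b_k$. Hence it is stable in $\calF_k$.

Assume from now on that $\calF_k$ is non-empty and that $b_k\notin D(\Min(X))$. Let $\calU$ consist of the members of $\calF_k$ that $X$ does not attack. This family is non-empty: it contains $X$ if $X\neq\emptyset$, and it equals $\calF_k$ otherwise.

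We claim that $(j,k)$ is live whenever $X'\in\calU$ and $t_j\in\Min(X')$. If $b_k\in X'$, then $t_j\not>b_k$ by minimality. If $b_k\notin X'$, then $X'\in\calF_{k-1}$. The induction hypothesis then gives $t_j\in\Min(X)$, and so $t_j\not>b_k$ by our assumption on $b_k$. In both cases $t_j\in X'\subseteq Z_k\setminus D(t_j)$, so Lemma~\ref{lma:out} gives $t_j\in\Out(Z_k\setminus D(t_j))$. This proves the claim.

Let $i$ be least such that $(i,k)$ is live. By the claim and \eqref{eq:ranking},
\begin{equation}
\label{eq:key}
D(\Min(X'))\cap Z_k\subseteq D(t_i)\qquad\text{for all } X'\in\calU.
\end{equation}
By Lemma~\ref{lma:phase1}, the algorithm replaces $X$ with $X_k=\Out(Z_k\setminus D(t_i))\in\calF_k$. This set contains $t_i$ and avoids $D(t_i)$, so $t_i\in\Min(X_k)$.

To prove that $X_k$ is stable, take $X'\in\calF_k$ that $X_k$ does not attack. Then $X'\subseteq Z_k\setminus D(t_i)$, so $X'\subseteq X_k$ by Lemma~\ref{lma:out}. Moreover, $X'\in\calU$. This is clear if $X=\emptyset$, and otherwise it follows from \eqref{eq:key} applied to $X$. We may therefore apply \eqref{eq:key} to $X'$. Since $X_k\subseteq Z_k\setminus D(t_i)$, no element of $X_k$ is strictly below an element of $\Min(X')$. Together with $X'\subseteq X_k$, this gives $\Min(X')\subseteq\Min(X_k)$.
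\end{proof}

Taking $k=n$ and applying Lemmas~\ref{lma:attack} and~\ref{lma:phase1} and Proposition~\ref{prop:balanced}, we obtain the synthesis result.

\begin{theorem}
\label{thm:algorithm}
For every game over a co-crown-free poset with $n$ outcomes, Algorithm~\ref{alg:synthesis} makes at most $2n$ calls and returns a memoryless proper strategy whose outcome set is stable in $\calF$. In particular, this strategy is non-dominated.
\end{theorem}

We can now answer the existence question.

\begin{theorem}
\label{thm:main}
The following statements are equivalent for a finite non-empty poset $P$.
\begin{enumerate}
\item Every game over $P$ in which P1 has a proper strategy has a non-dominated strategy.
\item Every one-step MDP over $P$ has a non-dominated strategy.
\item The poset $P$ is co-crown-free.
\item The matrix $N_P$ is totally balanced.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (2) is a special case of (1). It implies (3) by Proposition~\ref{prop:necessity}, and (3) implies (1) by Theorem~\ref{thm:algorithm}. Statements (3) and (4) are equivalent by Proposition~\ref{prop:balanced}.
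\end{proof}

\textbf{Complexity.}
Testing the condition and finding a double ranking take time polynomial in $n$ and do not involve the game. The $2n$ calls take time linear in $n$ and quadratic in the size of the game, and the remaining work is polynomial in $n$. The rank-based procedure of \citet{kft25} makes at most one call per layer of $P$. The next result shows that no correct deterministic procedure based on calls can match this: linearly many calls may be needed with only two layers.

\begin{proposition}
\label{prop:lower}
For every even $n\geq4$, there is a co-crown-free poset with $n$ outcomes and two layers with the following property. Every deterministic algorithm that accesses the game only through $\Out$ and finds a non-dominated achievable set makes at least $n/2-1$ calls on some one-step MDP.
\end{proposition}
\begin{proof}
Let $m=n/2$. Take outcomes $u_1,\ldots,u_m,\ell_1,\ldots,\ell_m$, whose only strict comparisons are $u_i>\ell_j$ for $i\neq j$. This is the standard example of a poset of dimension $m$. It is co-crown-free, because each upper element is incomparable to only one lower element, whereas in a co-crown it is incomparable to two.

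For $h\in\{1,\ldots,m\}$, let $M_h$ have the options $\{\ell_j\}$ for all $j$, the options $\{u_i,\ell_j\}$ for all $i\neq j$, and the option $\{u_h,\ell_h\}$. If $Y$ has no lower element, then $\Out(Y)=\emptyset$. If it has at least two, then $\Out(Y)=Y$. If its only lower element is $\ell_j$, then $\Out(Y)=Y$ for $h=j$, and $\Out(Y)=Y\setminus\{u_j\}$ for $h\neq j$. Answering such calls as if $h\neq j$ excludes at most one value of $h$ per call. After at most $m-2$ calls, two values remain consistent with all answers.

Let $X$ be achievable in $M_h$ and contain $\ell_j$ for some $j\neq h$. The only upper element that could be minimal in $X$ is $u_j$, but every option containing $u_j$ also contains an element below it. Hence $X$ attacks nothing, and $\{u_h,\ell_h\}$ dominates it. Every non-dominated set therefore has $\ell_h$ as its only lower element, so no output is correct for two values of $h$.
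\end{proof}

\subsection{Arbitrary Preferences}

In this subsection, we turn to posets that may contain co-crowns. The relevant parameter is the largest number $\nu(P)$ such that $P$ contains the disjoint union of $\nu(P)$ mutually incomparable two-element chains. The following lemma is an order-theoretic form of the fact that graphs without large induced matchings have few maximal independent sets \citep{by89}.

\begin{lemma}
\label{lma:small}
Every $S\subseteq P$ has a subset $S_0$ with $D(S_0)=D(S)$ and $|S_0|\leq\nu(P)$.
\end{lemma}
\begin{proof}
Choose $S_0\subseteq S$ inclusion-minimal with $D(S_0)=D(S)$. Each $s\in S_0$ then has an element $p_s<s$ that is not in $D(S_0\setminus\{s\})$. Let $s,s'\in S_0$ be distinct. If an element of $\{p_s,s\}$ were greater than or equal to an element of $\{p_{s'},s'\}$, then $s\geq p_{s'}$. Strict inequality contradicts the choice of $p_{s'}$. Equality gives $s'>s>p_s$, which contradicts the choice of $p_s$. Hence the chains $p_s<s$ are disjoint and mutually incomparable.
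\end{proof}

A co-crown-free poset has $\nu(P)\leq2$. This limits the amount of randomization that is needed.

\begin{corollary}
\label{cor:coin}
Every MDP over a co-crown-free poset has two deterministic proper strategies such that choosing between them by one initial coin toss is non-dominated.
\end{corollary}
\begin{proof}
Let $X$ be a non-dominated achievable set. By Lemma~\ref{lma:small}, there are $s_1,s_2\in\Min(X)$, possibly equal, with $D(\{s_1,s_2\})=D(\Min(X))$. We have $\Omega(\sigma_X)=X$ by Lemma~\ref{lma:out}. For $i=1,2$, fix a path that has positive probability under $\sigma_X$ and ends with outcome $s_i$. The $i$-th strategy plays safe actions that realize this path for as long as the history follows it. Otherwise it switches to a deterministic strategy that reaches $\lambda^{-1}(X)$ with probability one.

The coin toss yields an outcome set $X'$ with $\{s_1,s_2\}\subseteq X'\subseteq X$. Both $s_i$ are minimal in $X'$, so $X'$ attacks every set that $X$ attacks. Every set that attacks $X'$ also attacks $X$. Hence a set that dominated $X'$ would dominate $X$.
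\end{proof}

For an arbitrary poset, call the non-empty sets of the form $\Out(P\setminus D(S))$, with $S\subseteq P$, \emph{canonical}. The next lemma shows that only these sets need to be examined.

\begin{lemma}
\label{lma:canonical}
Let $X$ be achievable.
\begin{enumerate}
\item If $X$ is dominated, then it is dominated by $\Out(P\setminus D(\Min(X)\cup\{t\}))$ for some $t\in P$.
\item If $X$ is non-dominated, then some canonical set is non-dominated.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $X'\in\calF$ dominate $X$, and choose $t\in\Min(X')$ strictly above an element of $X$. The set $X'$ avoids both $D(\Min(X))$ and $D(t)$. Therefore $\Out(P\setminus D(\Min(X)\cup\{t\}))$ includes $X'$ and has $t$ as a minimal element. It attacks $X$, and $X$ does not attack it.

(2) Let $S=\{t\in P\mid D(t)\cap X=\emptyset\}$ and $\widehat X=\Out(P\setminus D(S))$. Then $X\subseteq\widehat X$. Since $\Min(X)\subseteq S$, we have $\Min(X)\subseteq\Min(\widehat X)$, so $\widehat X$ attacks every set that $X$ attacks. An outcome strictly above an element of $\widehat X$ is not in $S$, so it is strictly above an element of $X$. Thus every set that attacks $\widehat X$ attacks $X$. Hence a set that dominated $\widehat X$ would dominate $X$.
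\end{proof}

A class of finite posets is \emph{hereditary} if it is closed under isomorphism and under taking induced subposets. The \emph{existence problem} for a class $\calC$ takes a poset $P\in\calC$ and a game over $P$, both given explicitly, and asks whether the game has a non-dominated strategy.

\begin{theorem}
\label{thm:dichotomy}
Let $\calC$ be a hereditary class of finite posets.
\begin{enumerate}
\item If $\nu$ is bounded on $\calC$, then the existence problem is solvable in polynomial time, with at most $(n+1)^{\nu(P)}$ calls. A memoryless non-dominated strategy is found whenever a non-dominated strategy exists.
\item If $\nu$ is unbounded on $\calC$, then the existence problem is NP-complete, even for one-step MDPs.
\end{enumerate}
Over all posets, the existence problem is W[1]-hard when parameterized by the width, and hence also when parameterized by $\nu$.
\end{theorem}
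\begin{proof}
\emph{Upper bounds.} By Lemma~\ref{lma:small}, all canonical sets are obtained from the at most $(n+1)^{\nu(P)}$ sets $S$ with $|S|\leq\nu(P)$. By Lemma~\ref{lma:canonical}, it suffices to search for a canonical set that no canonical set dominates. Each canonical set comes with a memoryless strategy. This proves (1). For membership in NP, guess $S$ and test the corresponding canonical set with the $n$ calls of Lemma~\ref{lma:canonical}(1).

\emph{Admissible families.} Call a non-empty family $\calK\subseteq\calO$ \emph{admissible} if no member attacks another, and every option that attacks a member is attacked by a member. We claim that $M(\calO)$ has a non-dominated strategy if and only if an admissible family exists.

Suppose that $X=\bigcup\calK$ is non-dominated. Since $X$ attacks no member of $\calK$, no member attacks $X$. Hence no member attacks another. An option that attacks a member also attacks $X$, so $X$ attacks that option through some $t\in\Min(X)$. Any member containing $t$ then attacks the option as well. Thus $\calK$ is admissible.

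Conversely, let $\calK$ be admissible and $X=\bigcup\calK$. Since no member attacks another, $\Min(O)\subseteq\Min(X)$ for all $O\in\calK$. Suppose that an achievable set $X'$ attacks $X$ through $t\in\Min(X')$. An option $O'\subseteq X'$ containing $t$ attacks a member of $\calK$, so some member attacks $O'$. Hence $X$ attacks $X'$, and $X$ is non-dominated.

\emph{Reduction.} Consider a constraint satisfaction instance with domain $\{1,\ldots,d\}$ and $m\geq2$ constraints, indexed by $\Z_m$. Each constraint is given by the list of allowed assignments to its variables. We use directed triangles to exclude unwanted solutions, as is customary in reductions for kernel problems \citep{chvatal73}.

Let $P$ be the disjoint union of the following mutually incomparable chains. Each variable $z$ has two chains $z_1<\cdots<z_d$ and $z'_1<\cdots<z'_d$. Each $c\in\Z_m$ has five chains: $p_c^-<p_c^+$, $q_c^-<q_c^+$, and $r_{c,h}^-<r_{c,h}^+$ for $h\in\Z_3$. For each assignment $\alpha$ allowed by constraint $c$, and each $h\in\Z_3$, introduce the options
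\begin{align*}
E_{c,\alpha}&=\{p_c^+,\,q_{c-1}^-\}\cup\{z_{\alpha(z)},\,z'_{d+1-\alpha(z)}\mid z\text{ is a variable of }c\},\\
G_{c,h}&=\{p_c^-,\,q_c^+,\,r_{c,h}^+,\,r_{c,h-1}^-\}.
\end{align*}
Each option meets each chain at most once, so it is an antichain. The attacks between options are exactly the following.
\begin{itemize}
\item $E_{c,\alpha}$ and $E_{c',\alpha'}$ attack each other if $\alpha$ and $\alpha'$ disagree on a common variable.
\item Every $E_{c,\alpha}$ attacks every $G_{c,h}$.
\item Every $G_{c,h}$ attacks $G_{c,h+1}$ and every $E_{c+1,\alpha}$.
\end{itemize}

Given a solution of the instance, take for each $c$ the option $E_{c,\alpha}$ that agrees with it. These options do not attack one another. They attack every $G_{c,h}$ and every $E_{c',\alpha'}$ that attacks one of them. Hence they form an admissible family.

Conversely, let $\calK$ be admissible. Suppose that $G_{c,h}\in\calK$. Then $\calK$ must contain an attacker of $G_{c,h-1}$, that is, $G_{c,h+1}$ or some $E_{c,\alpha}$. The first is attacked by $G_{c,h}$ and the second attacks it, a contradiction. So $\calK$ contains only options of the form $E_{c,\alpha}$. If it contains one for constraint $c+1$, then it must attack $G_{c,0}$, so it contains one for constraint $c$. Being non-empty, $\calK$ contains one for every constraint. Their assignments agree on common variables and yield a solution.

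\emph{Hardness.} For 3-SAT, we have $d=2$, and $P$ is a disjoint union of two-element chains. All such posets belong to $\calC$ when $\nu$ is unbounded on $\calC$, which proves (2). For the W[1]-hard problem $k$-Clique \citep{df95} with $k\geq3$, use $k$ variables ranging over the vertices and one adjacency constraint for each pair of variables. Then $P$ has width $2k+5\binom{k}{2}$, and $\nu(P)$ is at most the width.
\end{proof}

\section{Illustration}
\label{sec:illustration}

We work through two small delivery problems by hand, in the spirit of the drone scenario of \citet{kft25}.

In the first, the drone has the temporal goals ``eventually deliver package $i$.'' An outcome is the set of delivered packages, and outcomes are compared by inclusion. With three packages, the only antichains of size at least three are the singletons and the pairs. There are six comparisons between them, whereas $C_3$ has three, so the poset is co-crown-free. By Theorem~\ref{thm:main}, a non-dominated strategy exists in every environment in which the drone can end its mission with probability one.

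With four packages, suppose that there are three routes, each with two possible results.
\begin{center}
\begin{tabular}{ccc}
Route & Calm weather & Strong wind\\ \hline
1 & $\{1,2,4\}$ & $\{1,3\}$\\
2 & $\{2,3,4\}$ & $\{1,2\}$\\
3 & $\{1,3,4\}$ & $\{2,3\}$
\end{tabular}
\end{center}
The six outcomes induce $C_3$, and the routes are the options in the proof of Proposition~\ref{prop:necessity}. Route~1 dominates route~2, route~2 dominates route~3, and route~3 dominates route~1. Every lottery over the routes is dominated as well.

In the second problem, the drone delivers one, two, or three packages to one of two customers, and deliveries to different customers are incomparable. This is the poset of Example~\ref{ex:chains}, and we take the four options given there. A double ranking is
\[
(t_1,\ldots,t_6)=(x_3,x_2,y_3,y_2,x_1,y_1),\qquad (b_1,\ldots,b_6)=(x_3,y_3,x_2,x_1,y_2,y_1).
\]
The first phase of Algorithm~\ref{alg:synthesis} gives $X_1=X_2=\emptyset$ and
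\[
X_3=\{x_2\},\quad X_4=\{x_1,x_2,y_3\},\quad X_5=\{x_2,y_2\},\quad X_6=\{x_3,y_1,y_2\}.
\]
The second phase adopts $X_3$, skips $X_4$ because $b_4=x_1<x_2$, adopts $X_5$, and skips $X_6$ because $b_6=y_1<y_2$. The drone therefore tosses a coin to decide which customer receives two packages.

\section{Conclusion}

We determined when the worst-case dominance of \citet{kft25} is guaranteed to admit a non-dominated strategy, for games in which the agent can force termination almost surely and is judged against all opponents at once. The guarantee holds exactly for the preferences whose matrix $N_P$ is totally balanced. A designer can check this condition on the preference order before any environment is known. When it holds, synthesis takes linearly many almost-sure winning computations. When it fails, the difficulty of deciding existence is governed by the number of mutually incomparable two-element chains.

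The existence proof uses only that achievable sets are closed under union, so it applies to any model with finitely many outcomes in which the agent can privately mix its strategies. A natural next problem is to repair a specification that fails the test by eliciting as few additional comparisons as possible.

\end{document}
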